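# A square-root law for classical and quantum adiabatic tracking of Gibbs states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterise, up to polynomial factors, when a Metropolis chain or a plain product of its quantum walks follows a Gibbs path. For time-inhomogeneous reversible chains we prove a tracking theorem that contains the one of Costa, Morales, An and Kristjuhan, needs no spectral gap, and lets the norm-comparison constants be chosen freely. For Metropolis dynamics it bounds the error of $T$ steps by an equilibrium correlation $S(T)$ of the energy, and we prove a converse for every monotone schedule. We then show that the error of $T$ quantum-walk steps is governed, from above and below, by $S(T^2)$. Hence, on every instance, the walk tracks in $T$ steps if and only if the chain tracks in $T^2$ steps, up to a polynomial change of accuracy. In particular, the linear schedule started at $\beta=0$ prepares the coherent Gibbs state to error $\epsilon$ in $O(\beta_f^2D^2\epsilon^{-1}\delta_{\min}^{-1/2})$ steps, where $D$ bounds the energy range. This needs no randomisation, no knowledge of the gap profile, and none of the earlier regularity or path-integral assumptions.

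## I. Introduction

Annealing prepares a Gibbs state by following it as the temperature falls. Classically, one applies a step of a Markov chain at each of a sequence of temperatures. The simplest quantum version, proposed as a heuristic by Lemieux, Heim, Poulin, Svore and Troyer (LHPST) [2], replaces each step by the corresponding quantum walk and does nothing else. In both cases one wants to know how many steps keep the system near equilibrium.

Costa, Morales, An and Kristjuhan [1] prove two theorems on this question. Their tracking theorem [1, Theorem 4] treats reversible kernels with stationary distributions $\pi_j$ and absolute spectral gaps $\delta_j$. In the norm weighted by $1/\pi_j$, it gives

$$
\|p_T-\pi_T\|_T\le\sum_{j=1}^T\Big(\prod_{r=j}^T(1-\delta_r)\Big)\Big(\prod_{r=j}^{T-1}C_r\Big)\|\pi_j-\pi_{j-1}\|_j, \tag{1}
$$

where $C_r$ compares consecutive norms. Its quantum counterpart [1, Theorem 15] gives $O(\delta_{\min}^{-1/2})$ walk steps for gap-adapted schedules, under regularity, quadrature and path-integral hypotheses.

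Neither condition is close to necessary. The bound (1) charges every error at the slowest relaxation rate and the largest change of norm, whether or not the path excites those modes. The quantum theorem leaves open the verification of its hypotheses for concrete families, the singular endpoint $\beta=0$, and the cost of predicting the gap. We will see that, for the Sherrington–Kirkpatrick (SK) model, one of its hypotheses excludes superpolynomially small gaps.

Here we replace both theorems by two-sided estimates in terms of a single quantity. This yields a quadratic relation between the actual behaviour of the two dynamics on each instance.

Sections II and III describe the results and earlier work. Sections IV–VI treat Markov chains, and Sections VII–IX treat quantum walks. Proofs are in the appendices.

## II. Main findings

Theorem 1 extends (1) in two ways. The gap is replaced by the full spectral distribution of each increment $\pi_j-\pi_{j-1}$. The constants $C_r$ may also be replaced by any positive numbers, including $1$, at an explicit additive cost.

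Now consider Metropolis annealing on $0\le\beta\le\beta_f$. Let $D$ bound the energy range and put $b=\beta_fD\ge1$. The quantity $S(T)$ of Definition 2 measures the part of the energy fluctuation that survives about $T$ steps at fixed temperature. Write

$$
\Phi(x)=x\log^4(2+1/x).
$$

Throughout, $K$ denotes an absolute constant that may change from line to line. Theorems 2 and 3 give the following bounds.

| Dynamics with $T$ steps | Error of the linear schedule | If some monotone schedule has error $\le\varepsilon$ |
|---|---|---|
| Metropolis chain | $\le4b^2S(T)$ | $S(T)\le K\Phi(\sqrt\varepsilon)$ |
| LHPST walk | $\le3b^2S(T^2)$ | $S(T^2)\le K\Phi(\varepsilon)$ |

Errors are maximised along the path. They are measured in total variation for the chain and in Euclidean norm for the walk.

Eliminating $S$ gives our main result, the square-root law (Theorem 4).

- If the chain tracks with error $\varepsilon$ in $T^2$ steps, then the linearly scheduled walk tracks with error $Kb^2\Phi(\sqrt\varepsilon)$ in $T$ steps.
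- If the walk tracks with error $\varepsilon$ in $T$ steps, then the linearly scheduled chain tracks with error $Kb^2\Phi(\varepsilon)$ in $T^2$ steps.

There is no spectral assumption and no dependence on the number of states. Both powers of $\varepsilon$ are optimal.

When the chain has gap $\delta(\beta)$ and the energy has standard deviation $V(\beta)$, the error of the linearly scheduled walk is at most

$$
\frac{3\beta_f^2D}{T}\,\max_\beta\frac{V(\beta)}{\sqrt{\delta(\beta)}}\qquad\text{for every }T\ge1. \tag{2}
$$

Thus the inverse-square-root dependence on the gap holds unconditionally, with an explicit polynomial prefactor.

## III. Related work

*Classical adiabatic and tracking theorems.* The analysis of annealing in moving weighted norms goes back to Holley and Stroock [3]. Bradford, Kovchegov and Nguyen [4] bound the time needed to track a whole path in terms of mixing times. The bound (1) is a local, discrete-time estimate, and our proof of Theorem 1 starts from its error recursion.

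*Thermodynamic geometry and action.* Sivak and Crooks [5] describe slow driving by a friction coefficient, which is an integrated equilibrium autocorrelation. Our $S$ is built from finite-horizon versions of such integrals. Guo, Tao and Chen [6] bound the error of annealed Langevin dynamics by a transport action. He, Jiang, Lei, Wang and Zhang [7] do so for finite chains run on a Poisson clock. They obtain total-variation error at most $\varepsilon+(\mathcal A^{\rm w}_\varepsilon/8T)^{1/2}$, where the weak action $\mathcal A^{\rm w}_\varepsilon$ may ignore an amount $\varepsilon$ of the motion. Weak Poincaré inequalities give another gap-free sufficient condition [8]. The upper bound in Theorem 2 is a fixed-step counterpart of the result of [7]. Our additions are its converse and the matching quantum statements.

*Quantum adiabatic theorems and quantised Markov chains.* Szegedy's walk [9] has an eigenphase gap of order $\sqrt\delta$. The annealing algorithms of [10–12] exploit this through phase estimation or random evolution times. For a gapped chain, algorithms such as [11] have a smaller prefactor and better accuracy dependence than (2). Those guarantees do not cover the plain product of walks, and they are expressed through the minimum gap.

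The general discrete adiabatic theorem [13] does apply to plain products, but it contains the inverse cube of the eigenphase gap. Inverse-linear bounds are recovered in [1], and for randomly timed products by Cunningham and Roland [14], under integral conditions that require the gap minimum to be narrow. We know of no earlier unconditional proof of a quadratic speedup for the LHPST heuristic.

Our quantum upper bound uses two known ideas. One is the approximate first-order corrector from the gapless adiabatic theorem of Avron and Elgart [15]. The other is the use of electric flows to analyse quantum walks, due to Belovs [16]. The additional ingredient is Lemma 2, which shows that differentiating the optimal flow in $\beta$ costs a factor $D$ and no inverse gap.

# Part A: Classical adiabatic tracking

## IV. Preliminaries and technical setup

Let $\Omega$ be finite. Distributions are column vectors, kernels are column stochastic, and $\pi(g)=\sum_x\pi(x)g(x)$. Let $\mathcal H_0$ be the space of vectors whose entries sum to zero. For a positive distribution $\pi_j$, put

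$$
\langle u,v\rangle_j=\sum_x\frac{u(x)v(x)}{\pi_j(x)},\qquad\text{so that}\qquad\|u\|_{\rm TV}=\tfrac12\|u\|_1\le\tfrac12\|u\|_j .
$$

Unlabelled norms are Euclidean or operator norms. Products of vectors are taken entrywise.

For an energy $E:\Omega\to\mathbb R$ and $0\le\beta\le\beta_f$, write

$$
\pi_\beta\propto e^{-\beta E},\qquad\psi_\beta=\sqrt{\pi_\beta},\qquad\bar E=E-\pi_\beta(E),\qquad V(\beta)^2=\pi_\beta(\bar E^2).
$$

Fix any $D\ge\max E-\min E$ with $b=\beta_fD\ge1$. Then $|\bar E|\le D$ and $V_{\max}:=\max_\beta V(\beta)\le D/2$.

Moves are proposed along the edges of a graph on $\Omega$, with probabilities $q_{xy}=q_{yx}$ satisfying $\sum_yq_{xy}\le1$. The graph need not be connected. The lazy Metropolis kernel $\mathcal W_\beta$ moves from $x$ to $y\ne x$ with probability $c_{xy}/\pi_\beta(x)$, where

$$
c_{xy}=\tfrac12q_{xy}\min\{\pi_\beta(x),\pi_\beta(y)\}.
$$

Orient each edge once. Define a linear map $G_\beta$ from vertex vectors to edge vectors, and the Dirichlet form $\mathcal E_\beta$, by

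$$
[G_\beta(g\psi_\beta)]_{xy}=\sqrt{c_{xy}}\,\big(g(x)-g(y)\big),\qquad\mathcal E_\beta(g)=\|G_\beta(g\psi_\beta)\|^2 .
$$

Then

$$
H_\beta:=G_\beta^\top G_\beta=I-\operatorname{diag}(\psi_\beta)^{-1}\mathcal W_\beta\operatorname{diag}(\psi_\beta),
$$

and laziness gives $0\le H_\beta\le I$. Differentiation gives

$$
\partial_\beta\log\pi_\beta=-\bar E,\qquad\partial_\beta\log c_{xy}=-m_{xy},\qquad m_{xy}:=\max\{\bar E(x),\bar E(y)\}. \tag{3}
$$

Consequently,

$$
\pi_{\beta'}(g^2)\le e\,\pi_\beta(g^2)\quad\text{and}\quad\mathcal E_{\beta'}(g)\le e\,\mathcal E_\beta(g)\qquad\text{if }|\beta'-\beta|\le1/D. \tag{4}
$$

**Definition 1 (Schedule and tracking error).** A schedule with $T$ steps is a sequence $0=\beta_0\le\beta_1\le\dots\le\beta_T\le\beta_{T+1}=\beta_f$. The linear schedule has $\beta_j=j\beta_f/T$ for $j\le T$. With $p_0=\pi_{\beta_0}$ and $p_j=\mathcal W_{\beta_j}p_{j-1}$, the classical tracking error is

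$$
\max_{0\le j\le T}\ \max_{\beta_j\le\beta\le\beta_{j+1}}\|p_j-\pi_\beta\|_{\rm TV}.
$$

The inner maximum ensures that a schedule cannot skip part of the path.

**Definition 2 (Unrelaxed fluctuation).** For $T\ge1$, let

$$
N_{\beta,T}(f)=\big\|(I+TH_\beta)^{-1/2}\,(f-\pi_\beta(f))\psi_\beta\big\|,\qquad S(T)=\max_{0\le\beta\le\beta_f}\ \max_{k=1,2}\ \frac{N_{\beta,T}(\bar E^k)}{D^k}.
$$

The number $N_{\beta,T}(f)^2$ is the equilibrium autocovariance of $f$ at a geometrically distributed lag of mean $T$. The map $N_{\beta,T}$ is a seminorm that vanishes on constants. Since $0\le H_\beta\le I$,

$$
N_{\beta,T}(f)^2\le\operatorname{Var}_{\pi_\beta}(f),\qquad V_{\max}\le\sqrt{2T}\,D\,S(T). \tag{5}
$$

By Cauchy–Schwarz and its equality case,

$$
N_{\beta,T}(f)=\sup_{g\ne0}\frac{\operatorname{Cov}_{\pi_\beta}(f,g)}{\|g\|_{\beta,T}},\qquad\|g\|_{\beta,T}^2:=\pi_\beta(g^2)+T\mathcal E_\beta(g). \tag{6}
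$$

Both converses pass through the following lemma, proved in Appendix A.1.

**Lemma 1 (From increments to fluctuations).** Let $\eta>0$. Suppose that

$$
|\pi_{\beta'}(g)-\pi_\beta(g)|\le\eta\,\|g\|_{\beta,T} \tag{7}
$$

for all real $g$ and all $\beta,\beta'\in[0,\beta_f]$ with $|\beta'-\beta|\le1/D$. Then $S(T)\le K\Phi(\eta)$.

## V. A discrete tracking theorem without a gap

This section does not use the Gibbs or Metropolis structure.

**Theorem 1 (Tracking with free comparison constants).** Let $\pi_0,\dots,\pi_T$ be positive distributions, and let $\mathcal W_j$ be a Markov kernel reversible with respect to $\pi_j$. Put $p_0=\pi_0$, $p_j=\mathcal W_jp_{j-1}$ and $u_j=\pi_{j-1}-\pi_j$. Let $1-\delta_j$ be the norm of $\mathcal W_j$ on $(\mathcal H_0,\|\cdot\|_j)$, where $\delta_j=0$ is allowed, and let

$$
C_{j-1}=\sup_{0\ne u\in\mathcal H_0}\frac{\|u\|_j}{\|u\|_{j-1}}.
$$

Choose any numbers $\kappa_j>0$. Set $\tau_j=0$ if $\kappa_j\ge C_{j-1}$, and otherwise set $\tau_j=\|(\sqrt{\pi_{j-1}}-\kappa_j\sqrt{\pi_j})_+\|$. Define $B_j\ge0$ by $B_0=0$ and

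$$
B_j^2=\inf_{\mu>(1-\delta_j)^2}\mu\Big(\kappa_j^2B_{j-1}^2+\big\langle u_j,\mathcal W_j^2(\mu-\mathcal W_j^2)^{-1}u_j\big\rangle_j\Big), \tag{8}
$$

with the inverse taken on $\mathcal H_0$. Then $p_T-\pi_T=g_T+v_T$, where

$$
\|g_T\|_T\le B_T,\qquad\|v_T\|_{\rm TV}\le\sum_{j=1}^T\tau_jB_{j-1}. \tag{9}
$$

Moreover,

$$
B_j\le(1-\delta_j)\big(\kappa_jB_{j-1}+\|u_j\|_j\big). \tag{10}
$$

The proof is in Appendix A.2. With $\kappa_j=C_{j-1}$ we have $v_T=0$, and iterating (10) recovers (1) in the same weighted norm. With $\kappa_j=1$ and positive gaps, induction in (10) gives

$$
\|p_T-\pi_T\|_{\rm TV}\le\Big(\frac12+\sum_j\|\sqrt{\pi_j}-\sqrt{\pi_{j-1}}\|\Big)\max_j\frac{(1-\delta_j)\|u_j\|_j}{\delta_j}. \tag{11}
$$

Taking $\mu>1$ in (8) removes the gap as well. That is the choice used next.

## VI. Application to Gibbs-state preparation

**Theorem 2 (Two-sided classical tracking).** For the lazy Metropolis chain, every $T\ge1$ and every $\varepsilon>0$:

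(a) The linear schedule with $T$ steps has classical tracking error at most $4b^2S(T)$.

(b) If some schedule with at most $T$ steps has classical tracking error at most $\varepsilon$, then $S(T)\le K\Phi(\sqrt\varepsilon)$.

The proof is in Appendices A.3 and A.4. The idea of (b) is that a chain which stays near equilibrium dissipates little. Its own probability current then carries the change of $\pi_\beta$ at small electrical cost.

# Part B: Quantum adiabatic tracking

## VII. Metropolis quantum walks

Identify a vertex vector $v$ with $\sum_xv(x)|x,0\rangle$. Let $\Pi_0$ project onto the span of the states $|x,0\rangle$, and put $R=2\Pi_0-I$. We consider walks

$$
U(\beta)=R\,W(\beta)^\dagger F\,W(\beta),
$$

where $W(\beta)$ is unitary and $F$ is a fixed Hermitian unitary. Edge vectors are identified with combinations of fixed orthonormal states $|a_{xy}\rangle$ satisfying $F|a_{xy}\rangle=-|a_{xy}\rangle$. The only structural property we need is

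$$
\tfrac12(I-F)W(\beta)v=G_\beta v\qquad\text{for every vertex vector }v. \tag{12}
$$

Let $\Lambda$ be the total variation of $\beta\mapsto W(\beta)$ in operator norm. Both walks studied in [1] have this form.

*The Szegedy walk.* Here $W|x,0\rangle=\sum_y\sqrt{P_{yx}}\,|y,x\rangle$, where $P=2\mathcal W_\beta-I$ is the ordinary Metropolis kernel. The operator $F$ swaps the registers, and $|a_{xy}\rangle=(|y,x\rangle-|x,y\rangle)/\sqrt2$.

*The LHPST walk.* Here one of $n$ allowed spin flips is proposed uniformly. If flip $k$ takes $x$ to $y$, its acceptance probability is $p_{xk}=\min\{1,e^{-\beta(E(y)-E(x))}\}$, and

$$
W|x,0\rangle=n^{-1/2}\sum_k\big(\sqrt{1-p_{xk}}\,|x,k,0\rangle+\sqrt{p_{xk}}\,|x,k,1\rangle\big).
$$

The operator $F$ performs flip $k$ when the last qubit is $1$, and $|a_{xy}\rangle=(|x,k,1\rangle-|y,k,1\rangle)/\sqrt2$.

In either case, the move $x\to y$ has amplitude $g(x)\sqrt{2c_{xy}}$ in $W(g\psi_\beta)$. The operator $F$ exchanges this component with that of the reverse move and fixes the remaining components. This proves (12).

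The LHPST unitary $W$ depends on $\beta$ only through a controlled one-qubit gate. For an uphill move of size $d$, the gate has angle $\theta_d=\arccos e^{-\beta d/2}$; for other moves it is constant [1, 2]. Thus $W$ is continuous, and for $\beta>0$,

$$
\|\partial_\beta W\|=\max_d\frac{d}{2\sqrt{e^{\beta d}-1}}\le\frac12\sqrt{\frac D\beta},\qquad\text{so}\qquad\Lambda\le\sqrt b\le b. \tag{13}
$$

The singularity at $\beta=0$ is integrable, which is all that our argument requires.

Three consequences of (12) will be used. For every real function $g$ and edge vector $\phi$,

$$
U\psi_\beta=\psi_\beta,\qquad UW^\dagger\phi=W^\dagger\phi-2G_\beta^\top\phi,\qquad\|(U^\dagger-I)g\psi_\beta\|=2\sqrt{\mathcal E_\beta(g)}. \tag{14}
$$

The first holds because $G_\beta\psi_\beta=0$. For the second, $F\phi=-\phi$ gives $UW^\dagger\phi=-RW^\dagger\phi$, and the adjoint of (12) gives $\Pi_0W^\dagger\phi=G_\beta^\top\phi$. The third follows from $(U^\dagger-I)v=-2W^\dagger G_\beta v$ for vertex vectors $v$.

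Given a schedule, set $\chi_0=\psi_0$ and $\chi_j=U(\beta_j)\chi_{j-1}$. Its *quantum tracking error* is

$$
\max_{0\le j\le T}\ \max_{\beta_j\le\beta\le\beta_{j+1}}\|\chi_j-\psi_\beta\|.
$$

In particular, this bounds the final preparation error $\|\chi_T-\psi_{\beta_f}\|$.

## VIII. Quantum tracking without gap adaptation

The next lemma splits the velocity of the Gibbs state into a slowly varying flow and a remainder. It is proved in Appendix B.1.

**Lemma 2 (Slow variation of the optimal flow).** Fix $T\ge1$ and put $S=S(T^2)$. There are an edge vector $\phi_\beta$ and a vertex vector $r_\beta$, both smooth in $\beta\in[0,\beta_f]$, such that

$$
\partial_\beta\psi_\beta=T\,G_\beta^\top\phi_\beta+r_\beta,\qquad\max\{\|\phi_\beta\|,\|r_\beta\|\}\le\tfrac12DS,\qquad\|\partial_\beta\phi_\beta\|\le\tfrac34D^2S.
$$

**Theorem 3 (Two-sided quantum tracking).** For any walk satisfying (12), every $T\ge1$ and every $\varepsilon>0$:

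(a) The linear schedule with $T$ steps has quantum tracking error at most $3b\max\{b,\Lambda\}\,S(T^2)$. For the LHPST walk this is $3b^2S(T^2)$.

(b) If some schedule with at most $T$ steps has quantum tracking error at most $\varepsilon$, then $S(T^2)\le K\Phi(\varepsilon)$.

The proof is in Appendices B.2 and B.3. The theorem also limits what schedule design can achieve. If any schedule for the LHPST walk has tracking error $\varepsilon$, then the linear schedule of the same length has error at most $Kb^2\Phi(\varepsilon)$.

**Corollary 1 (Unconditional gap scaling).** Let a group, possibly trivial, act on $\Omega$ and preserve $E$ and the proposal probabilities. Suppose that $\delta(\beta)>0$ and $\mathcal E_\beta(g)\ge\delta(\beta)\operatorname{Var}_{\pi_\beta}(g)$ for all invariant $g$. Then the LHPST walk with the linear schedule has tracking error at most (2).

For the trivial group, $\delta$ can be taken to be the ordinary spectral gap. For the zero-field SK model, only the gap on functions that are even under the global spin flip matters. For the Curie–Weiss energy $E(x)=-(\sum_ix_i)^2/2n$ and any fixed $\beta_f$, the corollary gives error $\epsilon$ in $O(n^{7/2}/\epsilon)$ steps, although the ordinary gap is exponentially small for $\beta>1$ [17]. The corollary and this example are proved in Appendix B.4.

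We next compare with the hypotheses of [1, Theorem 15]. Let $\delta$ be the ordinary gap, let $\Delta_w=\arccos(1-2\delta)$ be the eigenphase gap, and put $L_1=\|\partial_\beta W\|$. That theorem assumes, for some $1<p<2$ and a constant $A$, that

$$
\int_0^{\beta_f}\frac{L_1(\beta)}{\Delta_w(\beta)^p}\,d\beta\le A\,\Delta_{w,\min}^{1-p}. \tag{15}
$$

**Proposition 1 (Metropolis gap minima are wide).** For a connected proposal graph, (15) implies $\Delta_{w,\min}\ge\inf_\beta L_1(\beta)/(36AD)$.

The proof is in Appendix B.5. For the normalised SK model of [1] one may take $D=O(n^{3/2})$, and for large $n$ some uphill move has size between $1$ and $2$. At fixed $\beta_f$, equation (13) then bounds $L_1$ below by a constant. So (15) forces $\delta_{\min}=\Omega(n^{-3})$, whereas (2) holds however small the gap is.

## IX. The square-root law

**Theorem 4 (Square-root law).** Consider the lazy Metropolis chain and a walk satisfying (12) with $\Lambda\le b$, such as the LHPST walk. For every energy function, every $T\ge1$ and every $\varepsilon>0$:

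(a) If some schedule with at most $T^2$ steps has classical tracking error at most $\varepsilon$, then the linear schedule with $T$ steps has quantum tracking error at most $Kb^2\Phi(\sqrt\varepsilon)$.

(b) If some schedule with at most $T$ steps has quantum tracking error at most $\varepsilon$, then the linear schedule with $T^2$ steps has classical tracking error at most $Kb^2\Phi(\varepsilon)$.

Neither power of $\varepsilon$ can be increased, even for bounded $b$.

The proof is in Appendix B.6. To express (a) as a step count, fix $0<\epsilon<1$ and a sufficiently small absolute constant $c>0$. Suppose that classical annealing tracks with error

$$
c\,\epsilon^2\,b^{-4}\log^{-8}(2b/\epsilon)
$$

in $T_{\rm C}\ge1$ steps, under any schedule and for any reason. Then $\lceil\sqrt{T_{\rm C}}\,\rceil$ walk steps prepare $\psi_{\beta_f}$ to error $\epsilon$. The quantum algorithm does not need to know the classical schedule.

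## X. Conclusion

Classical and quantum tracking of a Metropolis path are controlled by the same equilibrium quantity, evaluated at times $T$ and $T^2$ respectively. This turns the sufficient conditions of [1] into two-sided estimates and makes the quadratic gap advantage of the LHPST walk unconditional.

The law has two limits. It concerns tracking along the whole path, so it does not cover a run that leaves equilibrium and later finds a good state. It also asks for accuracy inverse polynomial in $b$, and we do not know the best power of $b$. Whether constant classical accuracy already implies a square-root speedup, with a polynomial overhead in steps, remains open.

## Appendix A: Proofs of the classical tracking results

### A.1 Proof of Lemma 1

Fix $\beta$, and write $N=N_{\beta,T}$ and $Y=\bar E/D$, so that $|Y|\le1$. Since $b\ge1$, there is an interval $J\ni0$ of length one such that $\beta+t/D\in[0,\beta_f]$ for all $t\in J$.

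Put $\beta'=\beta+t/D$. We have $\operatorname{Cov}_{\pi_\beta}(\pi_{\beta'}/\pi_\beta,g)=\pi_{\beta'}(g)-\pi_\beta(g)$, so (6) and (7) give $N(\pi_{\beta'}/\pi_\beta)\le\eta$. Also $\pi_{\beta'}/\pi_\beta=e^{-tY}/\pi_\beta(e^{-tY})$, and the denominator is at most $e$. Hence $N(e^{-tY})\le e\eta$ on $J$.

Let $k\ge2$ be the least integer with $2^{1-k}\le\eta$, and put $P(t)=\sum_{i=0}^k(-tY)^i/i!$. On $J$, the Taylor remainder is pointwise at most $\sum_{i>k}1/i!\le\eta$. By (5), $N(P(t))\le4\eta$ on $J$.

Markov's inequality [18] states that a real polynomial of degree at most $k$, bounded in absolute value by $1$ on an interval of length one, has derivative bounded by $2k^2$ there. Apply it once and then twice to $t\mapsto\operatorname{Cov}_{\pi_\beta}(P(t),g)$, for each $g$ with $\|g\|_{\beta,T}=1$. Since $P'(0)=-Y$ and $P''(0)=Y^2$, we obtain

$$
N(Y)\le8k^2\eta,\qquad N(Y^2)\le16k^4\eta.
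$$

Finally, $k\le K\log(2+1/\eta)$. ∎

### A.2 Proof of Theorem 1

We construct $g_j,v_j\in\mathcal H_0$ with $p_j-\pi_j=g_j+v_j$ that satisfy (9) at time $j$. Start from $g_0=v_0=0$.

*Change of norm.* We first find $\tilde g\in\mathcal H_0$ such that

$$
\|\tilde g\|_j\le\kappa_jB_{j-1},\qquad\|g_{j-1}-\tilde g\|_{\rm TV}\le\tau_jB_{j-1}. \tag{16}
$$

If $\kappa_j\ge C_{j-1}$, take $\tilde g=g_{j-1}$. Otherwise put

$$
a=\min\Big\{1,\kappa_j\sqrt{\pi_j/\pi_{j-1}}\Big\},\qquad s=\sum_xa(x)g_{j-1}(x),\qquad\tilde g=ag_{j-1}-s\pi_j.
$$

Then $\tilde g$ is the $\langle\cdot,\cdot\rangle_j$-orthogonal projection of $ag_{j-1}$ onto $\mathcal H_0$. Thus $\|\tilde g\|_j\le\|ag_{j-1}\|_j\le\kappa_j\|g_{j-1}\|_{j-1}$. By Cauchy–Schwarz,

$$
\sum_x|(1-a(x))g_{j-1}(x)|\le\|(1-a)\sqrt{\pi_{j-1}}\|\,\|g_{j-1}\|_{j-1}\le\tau_jB_{j-1}.
$$

Since $g_{j-1}$ has zero sum, $|s|$ obeys the same bound. This proves (16).

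*Markov step.* Define

$$
g_j=\mathcal W_j(\tilde g+u_j),\qquad v_j=\mathcal W_j(v_{j-1}+g_{j-1}-\tilde g).
$$

Their sum is $\mathcal W_j(p_{j-1}-\pi_j)=p_j-\pi_j$. Markov kernels contract total variation, which gives the bound on $v_j$.

For real $x,y,\lambda$ and $\mu>\lambda^2$,

$$
\lambda^2(x+y)^2\le\mu x^2+\frac{\mu\lambda^2}{\mu-\lambda^2}\,y^2.
$$

This is trivial for $\lambda=0$. Otherwise it is the inequality $(x+y)^2\le x^2/\theta+y^2/(1-\theta)$ with $\theta=\lambda^2/\mu$. Apply it to the coordinates of $\tilde g$ and $u_j$ in an orthonormal eigenbasis of $\mathcal W_j$ on $\mathcal H_0$. Summing and minimising over $\mu$ gives $\|g_j\|_j\le B_j$.

*Proof of (10).* If $\delta_j=1$, then $B_j=0$. Otherwise bound each $\lambda^2$ in (8) by $(1-\delta_j)^2$ and put $\theta=(1-\delta_j)^2/\mu$. This gives

$$
B_j^2\le(1-\delta_j)^2\inf_{0<\theta<1}\Big(\frac{\kappa_j^2B_{j-1}^2}{\theta}+\frac{\|u_j\|_j^2}{1-\theta}\Big)=(1-\delta_j)^2\big(\kappa_jB_{j-1}+\|u_j\|_j\big)^2.\qquad∎
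$$

### A.3 Proof of Theorem 2(a)

Write $S=S(T)$, $h=\beta_f/T$ and $\pi_j=\pi_{\beta_j}$. By (3), $\|\partial_\beta\pi_\beta\|_{\rm TV}\le V/2$ and $\|\partial_\beta\psi_\beta\|=V/2$.

A Markov step never increases the total-variation distance to its own stationary distribution. The tracking error is therefore at most the length of the path, which is at most $\beta_fV_{\max}/2$. If $T<b^2$, then (5) bounds this by $b^2S$.

Now assume $T\ge b^2$, so that $hD\le1$. With $\bar E$ evaluated at $\beta_j$, we have $\pi_{j-1}/\pi_j=e^{h\bar E}/\pi_j(e^{h\bar E})$. The denominator is at least one by Jensen's inequality. Using $|e^x-1-x|\le x^2$ for $|x|\le1$, and then (5),

$$
n_j:=N_{\beta_j,T}(\pi_{j-1}/\pi_j)\le hDS+h^2DV_{\max}\le(1+\sqrt2)\,\frac{bS}{T}.
$$

Apply Theorem 1 with $\kappa_j=1$ and $\mu=1+1/T$. Every eigenvalue $\lambda$ of $\mathcal W_{\beta_j}$ lies in $[0,1]$, so

$$
\frac{\lambda^2}{\mu-\lambda^2}\le\frac{T}{1+T(1-\lambda)}.
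$$

Thus $B_j^2\le(1+1/T)(B_{j-1}^2+Tn_j^2)$. Iterating gives $B_j\le\sqrt e\,T\max_in_i\le4bS$.

Also $\sum_j\tau_j\le\beta_fV_{\max}/2\le b/4$. By (9), $\|p_j-\pi_j\|_{\rm TV}\le2bS+b^2S$ for every $j$. Between steps the target moves by at most $hV_{\max}/2\le bS$. The total is at most $4b^2S$. ∎

### A.4 Proof of Theorem 2(b)

We verify (7). Take $\beta,\beta'$ at distance at most $1/D$, and call them $\alpha\le\alpha'$ in increasing order. Let a parameter $s$ increase continuously from $\alpha$ to $\alpha'$. Perform the steps with $\beta_j\in(\alpha,\alpha']$, in order, as $s$ reaches them.

Let $\tilde p$ be the distribution obtained by starting this process from $\pi_\alpha$. Initially it is within $\varepsilon$ of the true chain, and it remains so by contraction. Hence, at every stage, the density $f=\tilde p/\pi_s$ satisfies $\pi_s(|f-1|)\le4\varepsilon$.

Between steps, $\partial_sf=\bar Ef$. By reversibility, a step replaces each value of $f$ by an average of its values. So $0\le f\le e$ throughout. The quantity $Q=\pi_s((f-1)^2)=\sum_x\tilde p(x)^2/\pi_s(x)-1$ therefore satisfies

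$$
Q\le4(e-1)\varepsilon\le7\varepsilon,
$$

and between steps,

$$
\partial_sQ=\pi_s(\bar Ef^2)=\pi_s\big(\bar E(f^2-1)\big)\le4(e+1)D\varepsilon\le15D\varepsilon.
$$

Let $f_j$ be the density just before step $j$. That step multiplies $f_j\psi_{\beta_j}$ by $I-H_{\beta_j}$. Since $2H-H^2\ge H$, it lowers $Q$ by at least $\mathcal E_{\beta_j}(f_j)$. As $Q$ starts at zero and stays nonnegative,

$$
\sum_j\mathcal E_{\beta_j}(f_j)\le15\varepsilon.
$$

The same step changes $\tilde p(g)$ by $-\langle g\psi_{\beta_j},H_{\beta_j}f_j\psi_{\beta_j}\rangle$, whose modulus is at most $(\mathcal E_{\beta_j}(f_j)\,\mathcal E_{\beta_j}(g))^{1/2}$. At the end of the process, $|\tilde p(g)-\pi_{\alpha'}(g)|\le(Q\,\pi_{\alpha'}(g^2))^{1/2}$. There are at most $T$ steps, so (4) and Cauchy–Schwarz give

$$
|\pi_{\alpha'}(g)-\pi_\alpha(g)|\le\sqrt{7e\varepsilon\,\pi_\beta(g^2)}+\sqrt{15e\varepsilon\,T\mathcal E_\beta(g)}\le8\sqrt\varepsilon\,\|g\|_{\beta,T}.
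$$

Lemma 1 applies with $\eta=8\sqrt\varepsilon$, and $\Phi(8x)\le8\Phi(x)$. ∎

## Appendix B: Proofs of the quantum tracking results

Primes on vectors and operators denote derivatives in $\beta$. From (3) and $\bar E'=V^2$,

$$
\psi'=-\tfrac12\bar E\psi,\qquad\psi''=\big(\tfrac14\bar E^2-\tfrac12V^2\big)\psi,\qquad\|\psi''\|=\tfrac14\pi_\beta(\bar E^4)^{1/2}\le\tfrac14DV. \tag{17}
$$

### B.1 Proof of Lemma 2

Define $M(\phi,r)=TG^\top\phi+r$ on the direct sum of the edge and vertex spaces. Then $MM^\top=I+T^2H$ is invertible. Put $M^+=M^\top(MM^\top)^{-1}$. The operator $\Theta=M^+M$ is the orthogonal projection onto the range of $M^\top$, and

$$
\|M^+v\|=\|(I+T^2H)^{-1/2}v\|.
$$

Let $z=(\phi,r)=M^+\psi'$. This is smooth in $\beta$, satisfies $Mz=\psi'$, and has norm $\frac12N_{\beta,T^2}(\bar E)\le\frac12DS$.

The nonzero entries of $G^\top$ are $\pm\sqrt{c_{xy}/\pi_\beta(x)}$, where $x$ is an endpoint of the edge. So (3) gives

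$$
M'=\tfrac12(\bar EM-M\hat m),\qquad\hat m=\operatorname{diag}(m_{xy})\oplus\operatorname{diag}(\bar E),\qquad\|\hat m\|\le D.
$$

We compute the two components of $z'$ separately. Differentiating $Mz=\psi'$ and using (17),

$$
Mz'=\psi''-\tfrac12\bar E\psi'+\tfrac12M\hat mz=\tfrac12(\bar E^2-V^2)\psi+\tfrac12M\hat mz.
$$

Applying $M^+$ determines $\Theta z'$. Next write $z=M^\top y$, where $y=(MM^\top)^{-1}\psi'$. Since $(I-\Theta)M^\top=0$,

$$
(I-\Theta)z'=(I-\Theta)(M')^\top y=-\tfrac12(I-\Theta)\hat mz.
$$

Adding the components gives

$$
z'=\tfrac12M^+(\bar E^2-V^2)\psi+\tfrac12(2\Theta-I)\hat mz.
$$

The operator $2\Theta-I$ is a reflection. Therefore

$$
\|z'\|\le\tfrac12N_{\beta,T^2}(\bar E^2)+\tfrac12D\|z\|\le\tfrac34D^2S.\qquad∎
$$

### B.2 Proof of Theorem 3(a)

Write $S=S(T^2)$ and $h=\beta_f/T$, and let the index $j$ denote evaluation at $\beta_j=jh$. By (5), $V_{\max}\le\sqrt2\,TDS$. With $\phi$ and $r$ from Lemma 2, define

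$$
w_j=\tfrac12\beta_f\,W_j^\dagger\phi_j,\qquad\tilde\psi_j=\psi_j-w_j.
$$

The bounds of Lemma 2 give

$$
\|w_j\|\le\tfrac14bS,\qquad\sum_{j<T}\|w_{j+1}-w_j\|\le\tfrac14b\Lambda S+\tfrac38b^2S.
$$

By (14),

$$
U_j\tilde\psi_j=\psi_j-w_j+hT\,G_j^\top\phi_j=\psi_j-w_j+h(\psi_j'-r_j).
$$

Hence

$$
U_j\tilde\psi_j-\tilde\psi_{j+1}=(\psi_j+h\psi_j'-\psi_{j+1})+(w_{j+1}-w_j)-hr_j.
$$

Summed over $j<T$, the first term contributes at most $Th^2DV_{\max}/8\le\sqrt2\,b^2S/8$, by (17). The last term contributes at most $bS/2$.

Since $U_0\psi_0=\psi_0$, we have $\chi_j=U_j\cdots U_0\psi_0$. Telescoping with unitarity gives, for $j<T$,

$$
\|\chi_j-\psi_{j+1}\|\le\|w_0\|+\|w_{j+1}\|+\sum_{i\le j}\|U_i\tilde\psi_i-\tilde\psi_{i+1}\|.
$$

Replacing $\psi_{j+1}$ by $\psi_\beta$ with $\beta\in[\beta_j,\beta_{j+1}]$ adds at most $hV_{\max}/2\le bS/\sqrt2$. For the last state, $\|\chi_T-\psi_T\|=\|\chi_{T-1}-\psi_T\|$. The tracking error is therefore at most

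$$
\Big[\Big(1+\frac1{\sqrt2}\Big)b+\frac{3+\sqrt2}{8}\,b^2+\frac{b\Lambda}4\Big]S\le3b\max\{b,\Lambda\}\,S.
$$

For the LHPST walk, use (13). ∎

### B.3 Proof of Theorem 3(b)

Take $\beta,\beta',\alpha,\alpha'$ and the running parameter $s$ as in Appendix A.4. Let $\chi$ be the current state of the walk, so that $\|\chi-\psi_s\|\le\varepsilon$ at every stage. For a real function $g$, consider

$$
Z=\operatorname{Re}\langle g\psi_s,\chi-\psi_s\rangle.
$$

Put $a=\pi_\beta(g^2)^{1/2}$. By (4), $|Z|\le\sqrt e\,\varepsilon a$ at both ends of the interval.

Between steps,

$$
\partial_sZ=\operatorname{Re}\langle g\psi_s',\chi-\psi_s\rangle-\tfrac12\partial_s\pi_s(g).
$$

The first term has modulus at most $\frac12D\sqrt e\,\varepsilon a$, by (17) and (4).

At step $j$, the state changes by $(U_j-I)\chi_{j-1}=(U_j-I)(\chi_{j-1}-\psi_{\beta_j})$. By (14) and (4), $Z$ therefore jumps by at most $2\varepsilon\sqrt{e\,\mathcal E_\beta(g)}$.

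Integrating over the interval, which has length at most $1/D$, and adding at most $T$ jumps gives

$$
\tfrac12|\pi_{\alpha'}(g)-\pi_\alpha(g)|\le\sqrt e\,\varepsilon\Big(\tfrac52a+2T\sqrt{\mathcal E_\beta(g)}\Big)\le\tfrac{11}2\,\varepsilon\,\|g\|_{\beta,T^2}.
$$

Apply Lemma 1 with $\eta=11\varepsilon$ and with $T^2$ in place of $T$. ∎

### B.4 Proof of Corollary 1 and the Curie–Weiss bound

The vectors $g\psi_\beta$, with $g$ invariant and of mean zero, form a subspace preserved by $H_\beta$. On it, $H_\beta\ge\delta(\beta)$. So $N_{\beta,T^2}(f)^2\le\operatorname{Var}_{\pi_\beta}(f)/(T^2\delta(\beta))$ for invariant $f$. Since $\operatorname{Var}_{\pi_\beta}(\bar E^2)\le D^2V^2$,

$$
S(T^2)\le\frac1{DT}\max_\beta\frac{V(\beta)}{\sqrt{\delta(\beta)}}.
$$

Theorem 3(a) now gives (2).

For the Curie–Weiss model, we fold by permutations and the global flip, as in [7]. Let $\nu_k$ be the Gibbs probability of having $k$ positive spins. With $s=2k+1-n$,

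$$
\log\frac{\nu_{k+1}}{\nu_k}=\log\frac{n+1-s}{n+1+s}+\frac{2\beta s}{n}.
$$

The right side is concave on $0\le s<n+1$ and vanishes at $s=0$. Hence $(\nu_k)_{k\ge n/2}$ is unimodal, with some mode $k_*$.

The total conductance between levels $k$ and $k+1$ is at least $\min\{\nu_k,\nu_{k+1}\}/2n$. Let an invariant function $g$ take the value $g_k$ on level $k$. Every level between $k$ and $k_*$ has probability at least $\nu_k$, so Cauchy–Schwarz along these levels gives

$$
\operatorname{Var}_{\pi_\beta}(g)\le2\sum_{k\ge n/2}\nu_k(g_k-g_{k_*})^2\le2n^2\sum_{n/2\le k<n}\min\{\nu_k,\nu_{k+1}\}(g_{k+1}-g_k)^2\le4n^3\mathcal E_\beta(g).
$$

Substituting $\delta=1/(4n^3)$ and $D,V=O(n)$ into (2) gives the stated step count. ∎

### B.5 Proof of Proposition 1

Since $\operatorname{Var}_{\pi_\beta}(g)=\min_a\pi_\beta((g-a)^2)$, the comparison (4) also holds for variances. The variational formula for the gap then gives $\delta(\beta')\le e^2\delta(\beta)$ whenever $|\beta'-\beta|\le1/D$.

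Moreover, $\Delta_w=2\arcsin\sqrt\delta$ lies between $2\sqrt\delta$ and $4\sqrt\delta$. So $\Delta_w\le6\Delta_{w,\min}$ on a subinterval of length $1/D$ that contains a minimiser. The integral in (15) is thus at least $\inf_\beta L_1/(36D\,\Delta_{w,\min}^p)$, which proves the claim. ∎

### B.6 Proof of Theorem 4

For (a), apply Theorem 2(b) with $T^2$ steps and then Theorem 3(a). For (b), apply Theorem 3(b) and then Theorem 2(a) with $T^2$ steps.

*Optimality in (a).* Fix an instance with a connected graph and nonconstant energy. By (11), the linear schedule with $T^2$ steps has classical tracking error $O(T^{-2})$. If a schedule with $T$ steps has quantum tracking error $\varepsilon'$, the triangle inequality gives $\|\psi_{\beta_f}-\psi_0\|\le2(T+1)\varepsilon'$. So $\varepsilon'=\Omega(1/T)$, and the power $1/2$ cannot be increased.

*Optimality in (b).* Let $\Omega=\{0,1\}^2$, and use the LHPST walk in which only the first bit may be flipped. Take $E=x_1+\eta x_2$ with $0<\eta<1$, together with $\beta_f=1$ and $D=2$.

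Under the chain, $x_2$ stays uniform, whereas $\pi_{\beta_f}(x_2=1)=1/(1+e^\eta)$. Every schedule thus has classical error $\Omega(\eta)$.

The kernel of $H_\beta$ corresponds to functions of $x_2$, and its other eigenvalues are at least $1/2$. The two bits are independent under $\pi_\beta$, so the conditional means of $\bar E$ and $\bar E^2$ given $x_2$ vary by $O(\eta)$. Hence $S(T^2)=O(\eta+1/T)$. For $T\ge1/\eta$, Theorem 3(a) gives quantum error $O(\eta)$. Letting $\eta\to0$ shows that the power $1$ cannot be increased. ∎
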